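# Bounds on the gain from reweighting GMM estimators under second-order identification

Claude

*Autonomous unpublished manuscript*

JEL classification: C13.

Keywords: convex cone, Generalized Method of Moments (GMM), lower bound, optimal weight matrix, rank deficiency, second-order local identification.

## Abstract

Kruiniger (2026) showed that, when the expected Jacobian has a rank deficiency of one, the inverse of the variance of the moments minimises the limiting Mean Squared Error (MSE) of the GMM estimator of the second-order identified parameter. We study how far this result extends to a rank deficiency of $r$. Let $\gamma$ be the supremum of the factors by which another fixed weight matrix can lower, at the true value, the limiting MSEs of all linear combinations of the second-order identified parameters simultaneously. For $r$ independent copies of the simplest second-order identified model we find $\gamma=\sqrt r$. When the second-order terms of the moments trace out a convex cone that is not a subspace, we prove a lower bound on the limiting MSE that holds for every weight matrix. It gives $\gamma\le\sqrt{\pi r/2}$, and the constant is sharp as $r\to\infty$. Without convexity there is a threshold. Every model with $r=2$ has $\gamma\le16/3$, and under exact identification the sharp bound is $\sqrt2$. For each $r\ge3$ we construct overidentified models in which $\gamma$ is arbitrarily large.

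## 1 Introduction

When the expected Jacobian of a set of moment conditions has full column rank, one weight matrix is best for all parameters at once, namely the inverse $\Psi^{-1}$ of the limiting variance of the sample moments (Hansen, 1982). When the Jacobian has a rank deficiency of $r\ge1$, the parameters may still be locally identified through the second derivatives of the moments. Then $r$ of them are estimated at rate $T^{-1/4}$ and the limiting distributions are not normal, see Sargan (1983), Rotnitzky et al. (2000), Dovonon and Renault (2009, 2013) and Dovonon and Hall (2018). Hansen's argument does not cover this situation.

For $r=1$ the usual choice has nevertheless been justified. Dovonon and Atchadé (2020) obtain efficiency bounds that support it. Kruiniger (2026) proves that $\Psi^{-1}$ minimises the limiting MSE of the estimator of the second-order identified parameter, and he expects the asymptotic theory for $r>1$ to resemble the theory for $r=1$.

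We show that the optimality result does not extend beyond $r=1$, and we measure by how much it fails. We use Kruiniger's criterion, the MSE of the limiting distribution at the true value. We count only improvements that hold for every linear combination of the second-order identified parameters at the same time, so that no gain comes from trading one of them against another. The supremum of the attainable improvement factors is denoted by $\gamma$. The findings are as follows.

| Class of models | Supremum of $\gamma$ over the class |
|---|---|
| $r=1$ | $1$ (Kruiniger, 2026) |
| $r=2$, exact identification | $\sqrt2$ |
| $r=2$, any number of moments | between $\sqrt2$ and $16/3$ |
| $r$ independent copies of the model $m(\phi)=\phi^2$ | $\sqrt r$ |
| second-order terms trace out a convex cone that is not a subspace | at most $\sqrt{\pi r/2}$, and $(1-o(1))\sqrt{\pi r/2}$ as $r\to\infty$ |
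| any fixed $r\ge3$, any number of moments | $\infty$ |

The limit problem is the projection of a normal vector on a cone, as in Chernoff (1954) and, for GMM with a parameter on the boundary, Andrews (2002). The closest work we know on the choice of the metric is Freyberger and Kappenberg (2026), who consider linear inequality constraints. They show that the inverse covariance metric is pointwise optimal when one inequality binds, establish a minimax property for two inequalities, and give examples in which it is not optimal when several inequalities interact. Thus it is known that inverse variance weighting can fail to be optimal on a cone. What is new here, to our knowledge, is the lower bound for all weight matrices, the sharp size of the simultaneous gain, and the threshold between $r=2$ and $r=3$. The threshold concerns non-convex cones, which second-order identification produces and linear inequalities do not.

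Section 2 sets up the estimator and recalls the standard result. Section 3 describes the limit problem under second-order identification. Section 4 states and discusses the bounds and the examples, and Section 5 concludes. All proofs are in the appendix.

## 2 Optimal weighting under first-order identification

Let $m_T(\phi)$ be a $q\times1$ vector of sample moments with population counterpart $m(\phi)$, where $\phi\in\Phi\subset\mathbb R^p$ and $q\ge p$. The model is exactly identified if $q=p$ and overidentified if $q>p$. A GMM estimator $\hat\phi$ is any measurable minimiser of
$$Q_T(\phi)=m_T(\phi)'W_Tm_T(\phi)$$
over $\Phi$.

**Assumption 1.** *(i) $\Phi$ is compact, $m$ is continuous, and its only zero is the interior point $\phi_0$. (ii) $m_T\to m$ in probability, uniformly on $\Phi$. (iii) $\sqrt T\,m_T(\phi_0)\overset{d}{\to}N(0,\Psi)$ with $\Psi$ positive definite. (iv) $W_T\overset{p}{\to}W$, a non-random positive definite matrix.*

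Under Assumption 1, $\hat\phi$ is consistent (Newey and McFadden, 1994, Theorem 2.1). If the Jacobian of $m$ at $\phi_0$ has rank $p$ and the usual smoothness conditions hold, then $\sqrt T(\hat\phi-\phi_0)$ is asymptotically linear in $\sqrt T\,m_T(\phi_0)$. The optimality of $W=\Psi^{-1}$ is then a consequence of the Gauss–Markov theorem.

We write $|x|$ for the Euclidean norm, $\|x\|_A^2=x'Ax$, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. A vector of ones is denoted by $\iota$, and $A\preceq B$ means that $B-A$ is positive semidefinite.

## 3 Second-order local identification with a rank deficiency of $r$

Partition $\phi=(\phi_1',\phi_2')'$ with $\phi_2\in\mathbb R^r$. We allow $r=p$, in which case $\phi_1$ is absent. For $v\in\mathbb R^r$ let
$$D=\frac{\partial m}{\partial\phi_1'}(\phi_0),\qquad G(v)=\frac12\Big(v'\frac{\partial^2m_k}{\partial\phi_2\partial\phi_2'}(\phi_0)\,v\Big)_{1\le k\le q}.$$

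**Assumption 2.** *(i) In a neighbourhood of $\phi_0$, $m_T$ and $m$ are twice continuously differentiable, and the first and second derivatives of $m_T$ converge to those of $m$ uniformly in probability. (ii) $\partial m(\phi_0)/\partial\phi_2'=0$ and $\partial m_T(\phi_0)/\partial\phi_2'=O_p(T^{-1/2})$. (iii) $Du+G(v)=0$ implies $u=0$ and $v=0$.*

Part (iii) is the second-order identification condition of Dovonon and Renault (2009), in coordinates in which the null space of the Jacobian corresponds to $\phi_2$. Assumptions 1 and 2 are maintained throughout. The following lemma is a routine extension of the arguments in the papers cited above.

**Lemma 1.** *The sequence $\big(-\sqrt T\,m_T(\phi_0),\ T^{1/2}(\hat\phi_1-\phi_{0,1}),\ T^{1/4}(\hat\phi_2-\phi_{0,2})\big)$ is tight. Each of its subsequential limits in distribution $(Z,U,V)$ satisfies*
$$Z\sim N(0,\Psi),\qquad (U,V)\in\arg\min_{u,v}\|Z-Du-G(v)\|_W^2\quad\text{a.s.}\tag{1}$$
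*Every triple that satisfies (1) has finite moments of all orders.*

We call any triple that satisfies (1) a *$W$-limit*, and we call $S=E(VV')$ its limiting MSE matrix for $\hat\phi_2$. Starred symbols refer to $W=\Psi^{-1}$. The minimiser in (1) need not be unique. In particular (1) does not determine the sign of $V$, which is the main subject of Kruiniger (2026). By allowing all $W$-limits we obtain bounds that hold however such ties are resolved.

**Definition 1.** *The gain $\gamma$ of a model is the supremum of the numbers $c$ such that $cS\preceq S^*$ for some positive definite $W$, some $W$-limit and some $\Psi^{-1}$-limit.*

Clearly $\gamma\ge1$, and $\gamma$ is invariant to invertible linear transformations of $\phi_2$.

To eliminate $\phi_1$, choose a $q\times d$ matrix $F$ such that the columns of $(D\ F)$ form a basis of the space spanned by the columns of $D$ and all vectors $G(v)$. Then $d\le q-p+r$, and
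$$G(v)=Dk(v)+Fh(v)$$
for vectors of quadratic forms $k$ and $h$. Assumption 2(iii) gives $h(v)\neq0$ for $v\ne0$. Hence
$$C=\{h(v):v\in\mathbb R^r\}$$
is a closed cone, and by construction it spans $\mathbb R^d$. Define
$$P_W=W-WD(D'WD)^{-1}D'W,\qquad A_W=F'P_WF,\qquad L_W=A_W^{-1}F'P_W,$$
with $P_W=W$ if $r=p$. For $W=\Psi^{-1}$ we write $J$ for $A_W$ and $L$ for $L_W$, and we put $\Omega=J^{-1}$.

**Lemma 2.** *(a) For any $W$-limit, $X=h(V)$ is a nearest point of $C$ to $Y=L_WZ$ in the norm $\|\cdot\|_{A_W}$. The vector $Y$ is the sum of $LZ\sim N(0,\Omega)$ and an independent centred normal vector.*

*(b) For any positive definite $d\times d$ matrix $A$, the matrix $W=\Psi^{-1}+L'(A-J)L$ is positive definite, and $A_W=A$ and $L_W=L$.*

*(c) If $\ell'x\ge0$ for all $x\in C$, then $cS\preceq S^*$ implies $c\,E(\ell'X)\le E(\ell'X^*)$.*

**Example 1.** We call a model *separable* if one can take $h(v)=(v_1^2,\dots,v_r^2)'$, so that $C$ is the non-negative orthant. This happens when $\phi_{0,2}=0$ and the moments are smooth functions of $\phi_1$ and the squared elements of $\phi_2$, with a Jacobian of full rank in those variables. Standard deviations of independent random coefficients whose true values are zero are a typical source of this structure, cf. Ketz (2019).

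**Example 2.** Every triple $(D,G,\Psi)$ with $\Psi$ positive definite that satisfies Assumption 2(iii) arises from a model. Take $\phi_0=0$ and
$$m_T(\phi)=D\phi_1+G(\phi_2)-T^{-1}\sum_{t=1}^T\varepsilon_t,\qquad \varepsilon_t\ \text{i.i.d. }N(0,\Psi).$$
We therefore specify the models constructed below by giving this triple.

## 4 The gain from changing the weight matrix

### 4.1 Main results

We first record the benchmark case.

**Proposition 1.** *If $r=1$, then every $W$-limit satisfies $E(V^{*2})\le E(V^2)$ and $E(U^*U^{*\prime})\preceq E(UU')$. In particular $\gamma=1$.*

The first inequality is Kruiniger's. The second is the GMM counterpart of the result of Freyberger and Kappenberg (2026) for one binding inequality. Our first theorem allows any $r$ when the cone is convex.

**Theorem 1.** *(a) Suppose that $C$ is convex and $C\ne\mathbb R^d$. Then, for every positive definite $W$, every $W$-limit satisfies*
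$$\|E\,h(V)\|_{J}\ \ge\ \frac1{\sqrt{2\pi}}.\tag{2}$$
*Furthermore,*
$$\gamma\ \le\ \bar\gamma:=\sqrt{2\pi}\,\|E\,h(V^*)\|_{J}\ \le\ \sqrt{\pi r/2}.\tag{3}$$

*(b) Suppose that the model is separable and that $\Omega$ is invariant to permutations of the coordinates. Then $\gamma=\bar\gamma$. For the weight matrices $W_n=\Psi^{-1}+nL'\iota\iota'L$ and any choice of limits,*
$$E(V_i^{*2})/E(V_i^2)\to\bar\gamma\quad\text{as }n\to\infty,\qquad i=1,\dots,r.$$
*If $\Omega=I_r$, then $\gamma=\sqrt r$.*

*(c) There are numbers $c_r$ with $c_r/\sqrt{\pi r/2}\to1$ that have the following property. For every $r\ge2$ there are a model as in (a) with $q=p=r$ and a weight matrix $W$ such that $c_rS\preceq S^*$ for all $W$-limits and all $\Psi^{-1}$-limits.*

The next two theorems do not assume convexity.

**Theorem 2.** *Let $r=2$.*

*(a) If the model is separable and $\rho=\Omega_{12}/\sqrt{\Omega_{11}\Omega_{22}}$, then*
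$$\gamma=\big(1+\sqrt{1-\rho^2}\big)^{1/2}>1.$$

*(b) If $d\le2$, and in particular if $q=p$, then $\gamma\le\sqrt2$. Equality holds in a model with $q=p=2$.*

*(c) In every model, $\gamma\le16/3$.*

**Theorem 3.** *For every $r\ge3$ and every $c>0$ there are a model with $p=r+1$ and $q=2r+1$ and a positive definite weight matrix $W$ such that all $W$-limits and all $\Psi^{-1}$-limits satisfy*
$$c\,E(VV')\preceq E(V^*V^{*\prime})\qquad\text{and}\qquad c\,E(U^2)\le E(U^{*2}).$$

### 4.2 Discussion

Because $h$ is quadratic, $E\,h(V)$ is a linear function of $S$. Thus (2) is an information inequality for the limiting MSE matrix. For $r=1$ it reads $E(V^2)\ge\sqrt{\Omega/(2\pi)}$, which is the minimal MSE found by Kruiniger. For a separable model with $\Omega=I_r$ it reads
$$\sum_{i=1}^r\big(E\,V_i^2\big)^2\ge\frac1{2\pi}.$$
The weight matrices $W_n$ approach equality, whereas $\Psi^{-1}$ gives $r/(2\pi)$. So the bound carries over from $r=1$, but $\Psi^{-1}$ no longer attains it.

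To see why, take $r$ unrelated models $m_i(\phi)=\phi_i^2$ with independent standard normal errors. The usual weight matrix estimates each parameter from its own moment, and $|V^*|^2=\sum_i(Y_i)_+$. A negative $Y_i$ is simply discarded. Giving a large weight to the sum of the moments lets the negative errors offset the positive ones, so that $|V|^2$ is close to $(\sum_iY_i)_+$. The first expression has mean $r/\sqrt{2\pi}$ and the second has mean $\sqrt{r/(2\pi)}$. As in Stein (1956), unrelated problems are estimated better together than apart. The weight matrix matters although $q=p$, because with positive probability the sample moment equations have no solution.

Theorem 3 has a different source. Its cone is close to a union of sheets. On one sheet a very small $v$ produces a fitted value of order one, and on the others $v$ is itself of order one. The usual weight matrix selects sheets of the second kind with a probability that is bounded away from zero, and this happens for every coordinate of $v$. The alternative weight matrix keeps $v$ small with probability close to one. By Theorem 2(c), no construction with $r=2$ can have this effect in all directions.

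Proposition 1 also amends a conclusion of Kruiniger (2026, Section 4.2.1). He derives an optimal weight matrix for $\hat\phi_1$ that is not proportional to $\Psi^{-1}$, and therefore recommends estimating $\phi_1$ and $\phi_2$ separately. However, optimal weight matrices are not unique, and for $r=1$ the matrix $\Psi^{-1}$ is optimal for both estimators. Our proof allows different weight matrices in the two steps, so separate estimation cannot lower the limiting MSE.

All these comparisons are made at $\phi_0$, as in Kruiniger's theorem. Unlike Stein's result, they do not assert dominance over the whole parameter space. At a first-order identified point the usual weight matrix remains optimal. The lower bounds concern GMM estimators and do not apply to, say, pre-test estimators.

### 4.3 Examples with exact identification

If the gain is not required to be the same for all parameters, it can be far larger than $\gamma$.

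**Proposition 2.** *(a) Consider a separable model with $q=p$ and $\Omega=I_r$, and let $\kappa_i(W)=E(V_i^2)/E(V_i^{*2})$. Then $\kappa_i(W)\ge2^{1-r}$ and $\sum_i\kappa_i(W)\ge1$ for every $W$. Along some sequence of weight matrices,*
$$(\kappa_1,\dots,\kappa_r)\to(1,\tfrac12,\tfrac14,\dots,2^{1-r}).$$

*(b) For every $c>0$ there are a separable model with $r=2$ and $q=p=3$ and a weight matrix such that $c\,E(U^2)\le E(U^{*2})$.*

In the model of part (a), the best possible gain for a single parameter is therefore exactly $2^{r-1}$, and in the limit it costs the other elements of $\hat\phi_2$ nothing. The infimum of $\sum_i\kappa_i$ lies between $1$ and $2$ for all $r$, whereas the usual weight matrix gives $r$. Part (b) shows that the optimality of $\Psi^{-1}$ for the first-order identified parameters already fails by an unbounded factor at $r=2$.

## 5 Concluding remarks

The optimality of the inverse variance weight matrix, in terms of limiting MSE, holds for a rank deficiency of one and fails for every larger rank deficiency. The simultaneous gain from reweighting is bounded for $r=2$. It is at most $\sqrt{\pi r/2}$ for convex cones other than subspaces, with an asymptotically sharp constant. It is unbounded over all models for each $r\ge3$.

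We have not determined the supremum of $\gamma$ over overidentified models with $r=2$, and we do not expect $16/3$ to be sharp. We also do not know whether the first inequality in (3) is an equality for all separable models, or whether Theorem 3 has a counterpart with $q=p$.

## 6 Appendix. Proofs

We use three standard facts about a nearest point $x$ of a closed cone $C$ to a point $y$ in the norm $\|\cdot\|_A$. First, $x'A(y-x)=0$, so that $\|x\|_A\le\|y\|_A$ and $\|2x-y\|_A=\|y\|_A$. Second, $x$ is unique for Lebesgue almost every $y$. Third, if $C$ is convex, then $x$ is always unique and
$$z'A(y-x)\le0\quad\text{for all }z\in C.\tag{4}$$

**Proof of Lemma 1.** By Assumption 2(iii), homogeneity and compactness, there is a $c_0>0$ such that
$$|Du+G(v)|\ge c_0(|u|+|v|^2)\quad\text{for all }u,v.\tag{5}$$
For any sequence $\delta=(\delta_1',\delta_2')'=o_p(1)$, a second-order Taylor expansion of each element of $m_T$ and Assumption 2 give
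$$m_T(\phi_0+\delta)=m_T(\phi_0)+D\delta_1+G(\delta_2)+o_p\big(|\delta_1|+|\delta_2|^2+T^{-1/2}\big).\tag{6}$$
Since $Q_T(\hat\phi)\le Q_T(\phi_0)$, we have $m_T(\hat\phi)=O_p(T^{-1/2})$. Applying (5) and (6) to $\delta=\hat\phi-\phi_0$ gives $|\delta_1|+|\delta_2|^2=O_p(T^{-1/2})$, which proves tightness.

Denote the sequence in the lemma by $(Z_T,U_T,V_T)$. For fixed $(u,v)$, compare $\hat\phi$ with $\phi_0+(T^{-1/2}u',T^{-1/4}v')'$. By (6),
$$\|Z_T-DU_T-G(V_T)\|_W^2\le\|Z_T-Du-G(v)\|_W^2+o_p(1).$$
In the limit this inequality holds almost surely for all rational $(u,v)$, and hence for all $(u,v)$. This is (1). Comparing with $(u,v)=0$ and using (5) bounds $|U|+|V|^2$ by a multiple of $|Z|$. ∎

**Proof of Lemma 2.** (a) With $x=h(v)$,
$$\min_u\|Z-Du-G(v)\|_W^2=(Z-Fx)'P_W(Z-Fx),$$
and this equals $\|L_WZ-x\|_{A_W}^2$ plus a term that does not involve $x$. For $W=\Psi^{-1}$ we have $P_W\Psi P_W=P_W$, so $L\Psi L'=\Omega$. For every $W$ we have $L_WD=0$ and $L_WF=I_d$, so $(L_W-L)(D\ F)=0$. The columns of $\Psi L'$ lie in the column space of $(D\ F)$. Hence $(L_W-L)\Psi L'=0$, and $(L_W-L)Z$ is independent of $LZ$.

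(b) The matrix $\Psi^{-1}-L'(L\Psi L')^{-1}L$ is positive semidefinite, and hence so is $W$. If $z'Wz=0$, then $Lz=0$, so $z'\Psi^{-1}z=0$ and $z=0$. Because $LD=0$, we have $P_W=P_{\Psi^{-1}}+L'(A-J)L$. Therefore $F'P_W=JL+(A-J)L=AL$, which gives $A_W=A$ and $L_W=L$.

(c) We have $\ell'h(v)=v'Kv$ for a positive semidefinite matrix $K$, and $E(\ell'X)=\operatorname{tr}(KS)$. ∎

**Proof of Proposition 1.** Take $F=G(1)$ and $h(v)=v^2$. Then $V^2=Y_+$, so $E(V^2)=\sqrt{\operatorname{Var}(Y)/(2\pi)}$. By Lemma 2(a) this is smallest for $W=\Psi^{-1}$.

Next, $U=H(Z-FY_+)$ with $H=(D'WD)^{-1}D'W$. So $U=HZ$ when $Y\le0$, and $U=\tilde HZ$ when $Y>0$, where $\tilde H=H(I_q-FL_W)$. Since $Z$ and $-Z$ have the same distribution,
$$E(UU')=\tfrac12H\Psi H'+\tfrac12\tilde H\Psi\tilde H'.$$
Here $HD=I$, $\tilde HD=I$ and $\tilde HF=0$. For $W=\Psi^{-1}$, $HZ$ and $\tilde HZ$ are the generalized least squares coefficients of $D$ in the regressions of $Z$ on $D$ and on $(D\ F)$, respectively. By the Gauss–Markov theorem this choice minimises both terms. The argument is unchanged if $H$ and $L_W$ are computed from different weight matrices. ∎

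**Proof of Theorem 1.**

*Proof of (a).* Fix $W$ and write $A=A_W$. We need a non-zero $z\in C$ with $z'Ax\ge0$ for all $x\in C$. The existence of such a vector is a classical fact (Gaddum, 1952), and it can be seen as follows. Since $C$ spans $\mathbb R^d$ and differs from it, $C$ is not a subspace. So there is a $z_0\in C$ with $-z_0\notin C$. Let $z_1$ be the nearest point of $C$ to $-z_0$ in $\|\cdot\|_A$, and put $z=z_0+z_1$. Then $z\in C$ and $z\ne0$, and (4) with $y=-z_0$ gives $z'Ax\ge0$ on $C$.

Let $\ell=Az$, with $z$ scaled so that $\ell'\Omega\ell=1$. We have $\ell'X\ge0$ because $X\in C$. We also have $\ell'X\ge\ell'Y$, by (4) and $z\in C$. Lemma 2(a) gives $\operatorname{Var}(\ell'Y)\ge1$. Thus
$$E(\ell'X)\ge E(\ell'Y)_+\ge(2\pi)^{-1/2}.\tag{7}$$
Since $\ell'x\le\|x\|_J$ for all $x$, inequality (2) follows. If $cS\preceq S^*$ with $c>0$, then (7) and Lemma 2(c) give
$$c\,(2\pi)^{-1/2}\le E(\ell'X^*)\le\|EX^*\|_J.$$
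Hence $\gamma\le\bar\gamma$.

For $W=\Psi^{-1}$ the norm is $\|\cdot\|_J$ and $Y^*\sim N(0,J^{-1})$. Therefore
$$2\|EX^*\|_J=\|E(2X^*-Y^*)\|_J\le E\|2X^*-Y^*\|_J=E\|Y^*\|_J\le\sqrt d.$$
Finally $d\le r$. Indeed, a convex cone that spans $\mathbb R^d$ has an interior point, whereas a smooth image of $\mathbb R^r$ in $\mathbb R^d$ has measure zero if $d>r$. This proves (3).

*Proof of (b).* By Lemma 2(b), $W_n$ gives $Y\sim N(0,\Omega)$ and $A=J+n\iota\iota'$. Put $s=\iota'Y$ and $x^0=s_+\iota/r\in C$. Comparing $X$ with $x^0$ gives
$$n(s-\iota'X)^2\le\|Y-x^0\|_J^2+n(s-s_+)^2.$$
For $a\ge0$ we have $(s-a)^2\ge(s-s_+)^2+(a-s_+)^2$. Taking $a=\iota'X$, we obtain
$$|\iota'X-s_+|\le n^{-1/2}\|Y-x^0\|_J.$$
Thus $E(\iota'X)\to\sqrt{\iota'\Omega\iota/(2\pi)}$.

Nearest points are unique and the problem is invariant to permutations, so $EX$ and $EX^*$ are multiples of $\iota$. Since $\iota$ is an eigenvector of $\Omega$, we have $\|\iota\|_J=r/\sqrt{\iota'\Omega\iota}$. It follows that $\|EX\|_J\to(2\pi)^{-1/2}$ and
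$$E(V_i^{*2})/E(V_i^2)=\|EX^*\|_J/\|EX\|_J\to\bar\gamma.$$
If the elements of $V$ and $V^*$ are given independent symmetric signs, then $S$ and $S^*$ are diagonal. Hence $\gamma\ge\bar\gamma$, and equality follows from (a). If $\Omega=I_r$, then $X_i^*=(Y_i^*)_+$ and $\bar\gamma=\sqrt r$.

*Proof of (c).* Write $v=(v_1,w')'$ with $w\in\mathbb R^{r-1}$. Take $q=p=r$, $\Psi=I_r$ and
$$G(v)=h(v)=(v_1^2+|w|^2,\ 2v_1w')'.$$
Then $C=\{(x_1,\tilde x')':x_1\ge|\tilde x|\}$, which is convex. Here $Y=Z$ for every $W$. Write $Y=(Y_1,R\theta')'$, where $R^2\sim\chi^2_{r-1}$, $\theta$ is uniform on the unit sphere, and $Y_1$, $R$ and $\theta$ are independent.

Consider $W=\operatorname{diag}(n,1,\dots,1)$. If $Y_1\ge R$, then $X=Y$ and $|V|^2=Y_1$. If $Y_1<R$, then $X$ lies on the boundary of $C$, and
$$X_1=\frac{(nY_1+R)_+}{n+1},\qquad V=\pm\sqrt{X_1/2}\;(1,\theta')'.$$
Define
$$\Delta=\tfrac12\operatorname{diag}\Big(1,\tfrac1{r-1},\dots,\tfrac1{r-1}\Big),\qquad a_n=E[X_1\mathbf 1(Y_1<R)],$$
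$$e_r=E[Y_1\mathbf 1(Y_1\ge R)]=(2\pi)^{-1/2}E\,e^{-R^2/2}=(2\pi)^{-1/2}\,2^{-(r-1)/2}.$$
For every $W$-limit,
$$a_n\Delta\preceq S\preceq a_n\Delta+e_rI_r\preceq(a_n+2re_r)\Delta.$$
The usual weight matrix has $n=1$, and $a_1\ge\frac12E(Y_1+R)-e_r=\frac12ER-e_r$. For $n=r$ we have $a_r\le E(Y_1)_++ER/(r+1)\le(2\pi)^{-1/2}+r^{-1/2}$. So the choice $n=r$ gives $c_rS\preceq S^*$ with
$$c_r=\frac{\frac12ER-e_r}{(2\pi)^{-1/2}+r^{-1/2}+2re_r}.$$
Since $ER/\sqrt r\to1$, we have $c_r/\sqrt{\pi r/2}\to1$. ∎

**Proof of Theorem 2.**

*Proof of (a).* Rescale the elements of $\phi_2$ so that $J_{11}=J_{22}=1$. This leaves $\gamma$ and $\rho$ unchanged, and Theorem 1(b) applies. In the inner product defined by $J$, the cone $C$ is a wedge with angle $\beta\in(0,\pi)$, where $\cos\beta=J_{12}=-\rho$. The direction of $Y^*$ is uniform, and its length is independent of the direction and has mean $\sqrt{\pi/2}$.

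Points of the wedge are their own projections. The two adjoining right-angled sectors are projected on the edges, and all other points on the origin. By symmetry $EX^*$ lies on the bisector, and
$$\|EX^*\|_J=\frac{\sqrt{\pi/2}}{2\pi}\left(\int_{-\beta/2}^{\beta/2}\cos t\,dt+2\cos\frac\beta2\int_0^{\pi/2}\cos t\,dt\right)=\frac{\sin(\beta/2)+\cos(\beta/2)}{\sqrt{2\pi}}.$$
Hence $\gamma^2=1+\sin\beta=1+\sqrt{1-\rho^2}$.

*Proof of (b).* If $d=1$, then $h$ is a definite quadratic form and $C$ is a half-line. Theorem 1(a) gives $\gamma\le\bar\gamma=1$.

Let $d=2$. Then $h(v)$ is the image of $vv'$ under a linear map from the symmetric $2\times2$ matrices onto $\mathbb R^2$. Its kernel is spanned by one matrix $B$. This matrix is non-singular, because otherwise $B=\pm vv'$ and $h(v)=0$ for some $v\ne0$. After a linear change of $v$ we may assume that $B=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ or $B=\pm I_2$.

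In the first case the model is separable, and (a) gives $\gamma\le\sqrt2$. In the second case we can choose $F$ so that $h(v)=(v_1^2-v_2^2,\,2v_1v_2)'$. Then $C=\mathbb R^2$ and $|V|^2=|Y|$. Lemma 2(a) and Jensen's inequality give $\operatorname{tr}S\ge\operatorname{tr}S^*$, so $\gamma=1$. The model with $G(v)=(v_1^2,v_2^2)'$ and $\Psi=I_2$ has $\gamma=\sqrt2$.

*Proof of (c).* Since $d\le3$, only $d=3$ remains. We can choose $F$ so that $h(v)=(v_1^2+v_2^2,\ v_1^2-v_2^2,\ 2v_1v_2)'$. Number the coordinates $0,1,2$ and write $x_\perp=(x_1,x_2)'$. Then
$$C=\{x:x_0=|x_\perp|\}.$$
Let $N=\operatorname{diag}(1,-1,-1)$. A positive definite form and the form $x'Nx$ can be diagonalised simultaneously. After rescaling, reordering and possibly changing the sign of $x_0$, the matrix $N$ and the description of $C$ are unchanged. We use this once for $J$ and once for $A_W$.

*Step 1: the usual weight matrix.* Choose such coordinates with $\Omega=\operatorname{diag}(\sigma_0^2,\sigma_1^2,\sigma_2^2)$, and put
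$$\tau^2=\min(\sigma_0^2,\ \sigma_1^2+\sigma_2^2).$$
Changing the sign of $x_1$ or $x_2$ preserves $C$, the norm $\|\cdot\|_J$ and the distribution of $Y^*$. As $X^*$ is almost surely unique, $EX^*=(s,0,0)'$ for some $s$. On $C$ we have $x_0\le\tau\|x\|_J$. A $\chi_3$ variable has mean $4/\sqrt{2\pi}$, so
$$s\le\tau E\|X^*\|_J\le\tau E\|Y^*\|_J=4\tau/\sqrt{2\pi}.\tag{8}$$

*Step 2: a bound on nearest points.* Consider the norm with matrix $\operatorname{diag}(1,w_1,w_2)$, where $0<w_1\le w_2$, and put $t=w_1/(1+w_1)$. We claim that if $y_0>0$ and $y_1y_2\neq0$, then every nearest point $x\in C$ to $y$ satisfies
$$x_0\ge(1-t)^2y_0+t|y_\perp|.\tag{9}$$
The point $(1,\operatorname{sign}y_1,0)'\in C$ has a positive inner product with $y$, so $x\ne0$. Thus $x$ is a smooth point of $C$, and there is a Lagrange multiplier $\nu$ with
$$(1+\nu)x_0=y_0,\qquad(w_i-\nu)x_i=w_iy_i,\quad i=1,2.$$
We have $x_iy_i\ge0$, since otherwise changing the sign of $x_i$ would reduce the distance. It follows that $\nu<w_1$.

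If $\nu\le0$, then $w_2/(w_2-\nu)\ge w_1/(w_1-\nu)$, and so $(w_1-\nu)x_0\ge w_1|y_\perp|$. Adding $(1+\nu)x_0=y_0$ gives $x_0\ge(1-t)y_0+t|y_\perp|$, which implies (9).

If $0<\nu<w_1$, then $x_0\ge(1-t)y_0$ and $x_0=|x_\perp|\ge|y_\perp|$. Averaging these two inequalities with weights $1-t$ and $t$ gives (9).

*Step 3: an arbitrary weight matrix.* Choose new coordinates $\tilde x=\Lambda x$, with $\Lambda'N\Lambda=N$ and $\Lambda C=C$, in which $A_W$ is a multiple of $\operatorname{diag}(1,w_1,w_2)$ with $w_1\le w_2$. Then $\Lambda_{00}\ge1$, and $\Lambda_{1j}^2+\Lambda_{2j}^2=\Lambda_{0j}^2-N_{jj}$ for each $j$. Because $\Omega\preceq\operatorname{Var}(Y)$,
$$\operatorname{Var}(\tilde Y_0)\ge\sigma_0^2\Lambda_{00}^2\ge\tau^2\Lambda_{00}^2,\qquad E|\tilde Y_\perp|^2\ge\sigma_0^2(\Lambda_{00}^2-1)+\sigma_1^2+\sigma_2^2\ge\tau^2\Lambda_{00}^2.$$

Every centred normal vector $\xi$ satisfies $E|\xi|\ge\sqrt{2/\pi}\,(E|\xi|^2)^{1/2}$. To see this, write $|\xi|^2=\sum_i\lambda_i\eta_i^2$ with standard normal $\eta_i$, and take expectations in $\sum_i\lambda_i|\eta_i|\le(\sum_i\lambda_i)^{1/2}|\xi|$.

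Now apply (9) on $\{\tilde Y_0>0\}$ and use $\tilde X_0\ge0$ elsewhere. Since $\tilde Y$ is symmetric and $(1-t)^2+t\ge3/4$,
$$E\tilde X_0\ge\tfrac12E\big[(1-t)^2|\tilde Y_0|+t|\tilde Y_\perp|\big]\ge\frac34\,\frac{\tau\Lambda_{00}}{\sqrt{2\pi}}.$$
By (8), $E\tilde X_0^*=\Lambda_{00}s\le4\tau\Lambda_{00}/\sqrt{2\pi}$. The linear function $x\mapsto\tilde x_0$ is non-negative on $C$, so Lemma 2(c) gives $\gamma\le16/3$. ∎

**Proof of Theorem 3.** The model depends on two constants $\lambda\ge1$ and $n\ge1$. Let $\xi_0,\dots,\xi_r,\eta_1,\dots,\eta_r$ be independent standard normal variables. Put $\zeta_3=\eta_2+\eta_3/n$ and $\zeta_j=\eta_j$ for $j\ne3$. Take
$$Du+G(v)=\big(u+v_1^2;\ \ v_1^2,\dots,v_r^2;\ \ nv_2v_3;\ \ nv_1v_2,\dots,nv_1v_r\big)',$$
$$Z=\big(\xi_0/\sqrt\lambda;\ \ \xi_1,\dots,\xi_r;\ \ \zeta_1;\ \ \zeta_2,\dots,\zeta_r\big)',$$
and $\Psi=\operatorname{Var}(Z)$. Then $\Psi$ is positive definite and Assumption 2(iii) holds. Write $\xi=(\xi_1,\dots,\xi_r)'$ and $\zeta=(\zeta_1,\dots,\zeta_r)'$.

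*Step 1: the usual weight matrix.* Since $\Psi$ is block diagonal, $U^*=\xi_0/\sqrt\lambda-V_1^{*2}$, and $V^*$ minimises
$$\sum_{j=1}^r(v_j^2-\xi_j)^2+\|g(v)-\zeta\|^2_{\Sigma^{-1}},\tag{10}$$
where $g(v)$ contains the last $r$ elements of $G(v)$ and $\Sigma=\operatorname{Var}(\zeta)$. For $i=1,\dots,r$ define the event
$$\mathcal E_i=\Big\{\xi_i\ge r^2+1,\ \ \sum_{1\le j\le r,\ j\ne i}\xi_j^2+\|\zeta\|^2_{\Sigma^{-1}}\le\tfrac14\Big\}.$$
Its probability is $\pi_r=\Pr(\xi_1\ge r^2+1)\Pr(\chi^2_{2r-1}\le1/4)>0$, which does not depend on $\lambda$ or $n$.

The function $g$ vanishes on the coordinate axes. So on $\mathcal E_i$ the point with $v_i=\sqrt{\xi_i}$ and all other elements zero gives (10) a value of at most $1/4$. Hence $|V_j^{*2}-\xi_j|\le1/2$ for all $j$. This implies $|V_i^*|\ge r$ and $|V_j^*|\le1$ for $j\ne i$.

Given a unit vector $a$, choose $i$ to maximise $|a_i|$. On $\mathcal E_i$ we have $|a'V^*|\ge|a_i|\,(r-(r-1))\ge r^{-1/2}$. On $\mathcal E_1\cap\{\xi_0\le0\}$ we have $|U^*|\ge1$. Therefore
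$$(\pi_r/r)I_r\preceq S^*,\qquad E(U^{*2})\ge\pi_r/2.\tag{11}$$

*Step 2: the alternative weight matrix.* For a vector $z=(e_0;\,e_1,\dots,e_r;\,f_1;\,f_2,\dots,f_r)'$ define
$$\|z\|_W^2=\sum_{j=0}^re_j^2+(\lambda f_1+e_1)^2+n\sum_{j=2}^rf_j^2.$$
This $W$ is positive definite. Put $\omega=\lambda\eta_1+\xi_1$. Then $U=\xi_0/\sqrt\lambda-V_1^2$, and $V$ minimises
$$K_n(v)=\sum_{j=1}^r(v_j^2-\xi_j)^2+(\lambda nv_2v_3+v_1^2-\omega)^2+n\sum_{j=2}^r(nv_1v_j-\zeta_j)^2.$$
Fix $\lambda$ and a realisation of $(\xi,\eta)$ with $\eta_2\ne0$, and let $n\to\infty$.

For $t>0$ let $v(t)$ have elements $v_1=\sqrt t$ and $v_j=\zeta_j/(n\sqrt t)$ for $j\ge2$. At this point the last sum in $K_n$ vanishes and $\lambda nv_2v_3=\lambda\zeta_2\zeta_3/(nt)$. The choice $t=n^{-1/2}$ gives $K_n(v(t))\to|\xi|^2+\omega^2$. If $\omega>0$, the choice $t=\lambda\eta_2^2/(n\omega)$ gives $K_n(v(t))\to|\xi|^2$. Hence
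$$\limsup_{n\to\infty}\ \min_vK_n(v)\le|\xi|^2+\omega_-^2.\tag{12}$$

*Step 3: the minimisers.* Let $v=v^{(n)}$ be any minimiser of $K_n$, and put $b_n=\lambda nv_2v_3$. By (12), $v$ and $b_n$ are bounded, and $nv_1v_j-\zeta_j\to0$ for $j\ge2$. Both $\zeta_2$ and $\zeta_3$ tend to $\eta_2\ne0$. So $v_3/v_2\to1$, and $v_j/v_2$ is bounded for every $j\ge2$ and large $n$. Consequently:

- $b_n>0$ for large $n$;
- $v_2^2=(v_2/v_3)\,b_n/(\lambda n)\to0$, and hence $v_j\to0$ for every $j\ge2$;
- $v_1^2b_n=\lambda(nv_1v_2)(nv_1v_3)/n\to0$.

Let $(x,b)$ be a limit point of $(v_1^2,b_n)$, and suppose that $x>0$. Then $b=0$, and (12) gives
$$(x-\xi_1)^2+(x-\omega)^2\le\xi_1^2+\omega_-^2.$$
If $\omega\ge0$, this implies $x\le2|\xi_1|$ and $\omega\le x+|\xi_1|\le3|\xi_1|$. If $\omega<0$, expanding the squares and dividing by $2x$ gives $x+|\omega|\le\xi_1$. In both cases $x\le2|\xi_1|$ and $\lambda|\eta_1|=|\omega-\xi_1|\le4|\xi_1|$.

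Let $M_n$ be the largest value of $|v|^2$ among the minimisers of $K_n$. It is an upper semicontinuous, and hence measurable, function of $(\xi,\eta)$. We have shown that almost surely
$$\limsup_{n\to\infty}M_n\le2|\xi_1|\,\mathbf 1(\lambda|\eta_1|\le4|\xi_1|).$$

*Step 4: the moments.* Every minimiser satisfies $\sum_j(v_j^2-\xi_j)^2\le K_n(v(n^{-1/2}))$. For fixed $\lambda$, the right-hand side is bounded by a polynomial in $|\xi|$ and $|\eta|$ that does not depend on $n$. So the variables $M_n^2$ have an integrable majorant, and Fatou's lemma gives
$$\limsup_{n\to\infty}E(M_n^2)\le4E\big[\xi_1^2\,\mathbf 1(\lambda|\eta_1|\le4|\xi_1|)\big]\le\frac{32E|\xi_1|^3}{\lambda\sqrt{2\pi}}=\frac{64}{\pi\lambda}<\frac{21}\lambda.$$
Choose $n$ with $E(M_n^2)\le21/\lambda$. Then every $W$-limit satisfies
$$S\preceq\sqrt{21/\lambda}\;I_r,\qquad E(U^2)\le2/\lambda+2E(M_n^2)\le44/\lambda.$$
In view of (11), the theorem follows by taking $\lambda$ large enough. ∎

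**Proof of Proposition 2.** Both parts use the following construction. Write $z=(z_1,\tilde z')'\in\mathbb R^r$, with $r\ge2$. Let $\tilde A$ be positive definite of order $r-1$, and let $\tilde\Pi$ be the projection on the orthant in the norm $\|\cdot\|_{\tilde A}$. For $0<\epsilon\le1$ define
$$\|z\|_{A_\epsilon}^2=\epsilon^{-3/2}(z_1+\epsilon\iota'\tilde z)^2+\|\tilde z\|_{\tilde A}^2.$$
Let $x^\epsilon$ be the nearest point of the orthant to $y$ in this norm. We claim that $|x^\epsilon|$ is bounded by a multiple of $|y|$, uniformly in $\epsilon$, and that for $y_1\ne0$
$$x_1^\epsilon\to(y_1)_+,\qquad\tilde x^\epsilon\to\mathbf 1(y_1>0)\,\tilde\Pi(\tilde y)\qquad\text{as }\epsilon\to0.\tag{13}$$

Minimising over $x_1\ge0$ gives $x_1=(y_1-\epsilon\iota'(\tilde x-\tilde y))_+$ and leaves the convex function
$$\epsilon^{-3/2}\big(\epsilon\iota'(\tilde x-\tilde y)-y_1\big)_+^2+\|\tilde x-\tilde y\|_{\tilde A}^2.$$
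Its first term is non-decreasing in each element of $\tilde x$. Comparison with $\tilde x=0$ therefore gives $\|\tilde x^\epsilon-\tilde y\|_{\tilde A}\le\|\tilde y\|_{\tilde A}$. This proves the bound and the first limit.

If $y_1>0$, the first term vanishes at $\tilde\Pi(\tilde y)$ for small $\epsilon$, so that point is the minimiser. If $y_1<0$, the partial derivatives of the first term at $\tilde x=0$ equal $2\epsilon^{-1/2}(|y_1|-\epsilon\iota'\tilde y)$ for small $\epsilon$ and tend to $+\infty$. By convexity the minimiser is then $0$ for small $\epsilon$. This proves (13).

(a) Since $q=p$, the matrix $(D\ F)$ is square. So $L_W=L$ and $Y\sim N(0,I_r)$ for every $W$. When all elements of $Y$ are positive, $X=Y$. Hence $E(X_i)\ge2^{1-r}(2\pi)^{-1/2}$, that is, $\kappa_i\ge2^{1-r}$. By (2), $\sum_i\kappa_i\ge(\sum_i\kappa_i^2)^{1/2}\ge1$.

By Lemma 2(b), each $A_\epsilon$ comes from a weight matrix. Let $\tilde\kappa$ be the vector of ratios that $\tilde A$ gives in dimension $r-1$. By (13) and dominated convergence, the ratios given by $A_\epsilon$ tend to $(1,\tilde\kappa'/2)$. The last assertion follows by induction on $r$, starting from $\kappa_1=1$ for $r=1$.

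(b) Let $0<\beta\le\pi/2$, and let $J$ have a unit diagonal and off-diagonal element $\cos\beta$. Take
$$Du+G(v)=(u+v_2^2,\ v_1^2,\ v_2^2)',\qquad\Psi=\operatorname{diag}(\beta,J^{-1}).$$
For weight matrices with the same block structure as $\Psi$, we have $Y=(Z_2,Z_3)'$ and $U=Z_1-X_2$. So $E(U^2)=\beta+E(X_2^2)$.

We use the description of $C$ as a wedge from the proof of Theorem 2(a), together with $E\|Y\|_J^2=2$. The sector that is projected on the second edge gives
$$E(X_2^{*2})\ge\frac2{2\pi}\int_0^{\pi/2}\cos^2t\,dt=\frac14.$$
For $W=\operatorname{diag}(1,A_\epsilon)$, (13) gives $E(X_2^2)\to E[Y_2^2\,\mathbf 1(Y\in C)]$. On $C$ we have $Y_2\le\|Y\|_J$, so this limit is at most $\beta/\pi$. Since $4(1+1/\pi)<6$, we obtain $E(U^{*2})/E(U^2)\ge1/(6\beta)$ for small $\epsilon$. Taking $\beta$ small completes the proof. ∎
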